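# FACTORIZED APPROXIMATE INVERSES IN NEARLY LINEAR TIME FOR EVERY ELIMINATION ORDER. UNIFORMLY ELLIPTIC PROBLEMS ON QUASI-UNIFORM MESHES

Claude

*Autonomous unpublished manuscript*

*Let $A=L_AL_A^T$ be the $n\times n$ finite-element matrix of a symmetric, coercive, uniformly elliptic second-order system, such as linear elasticity with bounded measurable coefficients. The mesh is $d$-dimensional and quasi-uniform, and the element degree is fixed. It is proved that, for every ordering of the unknowns, a lower triangular matrix $H$ with $\|I-HL_A\|_F\le\varepsilon$ can be computed, as a product of sparse triangular factors, in $O(n\log^2n\,\log^{2d}(n/\varepsilon))$ exact arithmetic operations. The ordering may be chosen adaptively, at polylogarithmic cost per pivot. For a single factor whose rows have a given radius, the best order of the condition number is found. For radii above a constant, it is attained by local CG iterations on a shifted matrix. The latter result rests on a bound for Kaporin's functional that holds for all SPD matrices, depends only on the spectrum, and is asymptotically sharp. Bibliography: 28 titles.*

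## 1. Introduction

The subject of this paper is the cost of constructing factorized sparse approximate inverse (FSAI) preconditioners. For a symmetric positive-definite (SPD) matrix with Cholesky decomposition $A=L_AL_A^T$, such a preconditioner is a lower triangular approximation to $L_A^{-1}$ whose rows are found from independent "local" linear systems [16, 18]. Yeremin, Kolotilina, and Nikishin [28] proposed solving these systems by a few conjugate gradient (CG) steps. They showed that the resulting error is governed by the diagonal of the preconditioner, and they observed on 3D elasticity problems that low local accuracy suffices. Their convergence estimates, however, involve the condition numbers of the local systems, and they pointed out the lack of a nontrivial estimate in the spectral norm. Other work has dealt with a priori sparsity patterns [8], with products of several factors [4], and with the ordering of the unknowns, which strongly affects the number of significant entries of $L_A^{-1}$ [3, 6].

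Here the ordering is arbitrary. The $i$th row of $L_A^{-1}$ solves a discrete boundary-value problem in which all unknowns after the $i$th are clamped. Thus $L_A^{-1}$ encodes $n$ different problems, posed on a growing family of sets that need not have any geometric regularity. A fast solver for $Ax=b$ does not supply this information, and applying even an optimal solver to each problem takes of order $n^2$ operations. We treat two questions.

The first is what $k$ local iterations achieve. In Sec. 2, for every SPD matrix, we bound Kaporin's functional after $k$ unpreconditioned CG steps in terms of the spectrum alone. The bound is asymptotically attained for every eigenvalue distribution on a compact positive interval. In Sec. 3 we localize it for uniformly elliptic systems on quasi-uniform meshes of width $h$ and obtain spectral-norm estimates whose constants depend on neither $n$ nor the ordering. In particular, for $k$ above a constant, $k$ steps on a shifted matrix give the condition number $O(1+(kh)^{-2})$. No factor whose rows have a radius of $k$ mesh widths does better in order.

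The second question, which is the main one, is whether $L_A^{-1}$ can nevertheless be obtained accurately at nearly linear cost. In Sec. 4 we show that, for the same elliptic problems, this is possible in every ordering if the preconditioner is built in product form. The accuracy $\|I-HL_A\|_F\le\varepsilon$ is reached in
$$O\big(n\log^2n\,\log^{2d}(n/\varepsilon)\big)$$
operations. The result occupies $O(n\log n\,\log^d(n/\varepsilon))$ words and can be applied in parallel depth $O(\log^2n)$. The algorithm is deterministic and receives the unknowns one at a time. It therefore carries out Gaussian elimination, to accuracy $\varepsilon$ and with adaptively chosen diagonal pivots, at polylogarithmic cost per pivot, whatever the fill-in.

The closest earlier result is due to Schäfer, Sullivan, and Owhadi [25] (see also [23, 24]). They obtain the same time and storage bounds when the elimination proceeds scale by scale, in general after a multiresolution change of basis. Hierarchical factorizations [2, 15] also need orderings adapted to a spatial hierarchy, and the rank estimates of [7] concern the natural ordering for constant coefficients. The algorithm of [20] applies to all graph Laplacians, but it uses a random ordering, and its cost is polynomial in $1/\varepsilon$. Local updating of a hierarchical factorization of an integral operator is studied in [22]. We know of no earlier nearly linear bound, polylogarithmic in $1/\varepsilon$, for an arbitrary ordering.

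Several of our tools are borrowed. Products of low-rank Cholesky updates go back to [11, 12], and multiplicative rank-one updates of a preconditioner were used in [10]. Elliptic operators augmented by block averages, and the decay of their inverses, appear in Bałaban's work [1]; related localization results underlie [21, 23]. What we exploit is that this decay is inherited by all principal submatrices, and that a low-rank update of a Cholesky factor is equally cheap in every ordering.

## 2. Approximate FSAI preconditioners for general SPD matrices

In this section we recall the iterative construction of [28] and estimate its quality without reference to condition numbers.

For an $n\times n$ SPD matrix $B$, let $L_B=(\ell_{il})$ be its Cholesky factor and $B_{[i]}$ its leading principal submatrix of order $i$. The principal submatrix on an index set $\Omega$, with the inherited ordering, is denoted by $B[\Omega]$. Short vectors are padded with zeros. We write $\|y\|_B^2=y^TBy$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. Kaporin's functional is
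$$\beta(B)=n^{-1}\operatorname{tr}B\,(\det B)^{-1/n}.$$

Let $\mathcal U$ be a subspace containing $e_i$. Among the vectors $u\in\mathcal U$ with $\|u\|_B=1$, the one with the largest $i$th entry will be called the *extremal vector* of $\mathcal U$. It is the normalized representer of the functional $y\mapsto y_i$, so that $y_i=u_i\,u^TBy$ for $y\in\mathcal U$. Consequently, if $v$ is the extremal vector of a smaller subspace, then $0<v_i\le u_i$ and
$$\|u-v\|_B^2=2(1-v_i/u_i)\le\ln(u_i^2/v_i^2).\tag{2.1}$$
This restates Lemma 2.1 and formula (3.14) of [28]. The $i$th row of an exact FSAI preconditioner is the extremal vector of the coordinate subspace allowed by the pattern. The $i$th row of $L_B^{-1}$ is the extremal vector of $\operatorname{span}\{e_1,\dots,e_i\}$.

Now apply $k$ CG steps, with zero initial guess and without preconditioning, to the local system
$$B_{[i-1]}\,g=-(b_{1i},\dots,b_{i-1,i})^T.\tag{2.2}$$
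Append the entry $1$ to the result and scale it to unit $B$-norm. By the minimization property of CG, this gives the extremal vector of
$$\mathcal K_i^{(k)}=\operatorname{span}\{e_i,B_{[i]}e_i,\dots,B_{[i]}^ke_i\}.$$
Let $H^{(k)}=(h_{il})$ be the matrix with these rows. Only indices within distance $k$ of $i$ in the graph of $B$ take part in the computation. Hence the same matrix is obtained if (2.2) is restricted to any pattern containing those indices. For $k\ge n$ we have $H^{(k)}=L_B^{-1}$. Since $H^{(k)}BH^{(k)T}$ has unit diagonal, (2.1) gives
$$\Delta_k(B):=n\ln\beta\big(H^{(k)}BH^{(k)T}\big)=\sum_{i=1}^n\ln\frac1{h_{ii}^2\ell_{ii}^2}\ \ge\ \|I-H^{(k)}L_B\|_F^2.\tag{2.3}$$
All terms of this sum are nonnegative.

For a probability measure $\mu$ on $[a,b]$, where $0<a<b$, put
$$S_\mu(t)=\int\frac{d\mu(x)}{x+t}\quad(t\ge0),\qquad\Gamma_k(\mu)=\max_{\deg\varphi\le k}\int(2\varphi-x\varphi^2)\,d\mu .$$
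The number $\Gamma_k(\mu)$ is the Gauss quadrature approximation to $S_\mu(0)$ (see [13]). It depends only on the moments of $\mu$ of order at most $2k+1$. Since $2\varphi-x\varphi^2\le1/x$, it does not exceed $S_\mu(0)$. We shall use the classical Markov–Krein correspondence.

**Lemma 2.1** ([19, Appendix]; see also [17]). *The formula*
$$S_\mu(t)=\frac1{b+t}\exp\int_a^b\frac{\xi(x)\,dx}{x+t}\tag{2.4}$$
*defines a bijection between the probability measures $\mu$ on $[a,b]$ and the measurable functions $\xi:[a,b]\to[0,1]$, the latter being identified up to null sets.*

Two measures have equal moments up to order $2k+1$ if and only if the logarithms of their transforms differ by $O(t^{-2k-2})$ as $t\to\infty$. By (2.4), this happens if and only if the corresponding functions $\xi$ have equal moments up to order $2k$.

**Theorem 2.1.** *Let $B$ be an $n\times n$ SPD matrix with spectrum in $[a,b]$, and let $N(x)$ be the number of its eigenvalues not exceeding $x$. Let $\mu_B$ be the measure corresponding to $\xi=N/n$, so that $S_{\mu_B}(t)=\det(B+tI)^{-1/n}$. Then, for every $k\ge0$,*
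$$\beta\big(H^{(k)}BH^{(k)T}\big)\le\frac{S_{\mu_B}(0)}{\Gamma_k(\mu_B)}.\tag{2.5}$$
*Furthermore, if $q$ is a polynomial of degree at most $2k+1$ with $q(0)=1$ and $q\ge0$ on $[a,b]$, then*
$$\Delta_k(B)\le\int_a^bN(x)\,q(x)\,\frac{dx}x.\tag{2.6}$$

**Proof.** Let $\mu_i$ be the spectral measure of $B_{[i]}$ at the vector $e_i$. Let $N_i$ be the eigenvalue counting function of $B_{[i]}$, with $N_0=0$. Cramer's rule gives
$$S_{\mu_i}(t)=\frac{\det(B_{[i-1]}+tI)}{\det(B_{[i]}+tI)},\qquad S_{\mu_i}(0)=\ell_{ii}^{-2}.\tag{2.7}$$
Since
$$\exp\int_a^b\frac{N_i(x)\,dx}{x+t}=\frac{(b+t)^i}{\det(B_{[i]}+tI)},$$
the measure $\mu_i$ corresponds to $\xi_i=N_i-N_{i-1}$. This function takes only the values $0$ and $1$ by interlacing, and $\sum_i\xi_i=N$.

Let $\widehat\mu_i$ be the spectral measure at $e_i$ of the orthogonal compression of $B_{[i]}$ to $\mathcal K_i^{(k)}$. It is supported in $[a,b]$ and has the same moments as $\mu_i$ up to order $2k+1$. Also,
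$$S_{\widehat\mu_i}(0)=\max_{y\in\mathcal K_i^{(k)}}(2y_i-y^TBy)=\Gamma_k(\mu_i)=h_{ii}^2.\tag{2.8}$$
The function $\widehat\xi_i$ corresponding to $\widehat\mu_i$ has the same moments as $\xi_i$ up to order $2k$. As $(1-q(x))/x$ is a polynomial of degree at most $2k$, we obtain
$$\ln\frac1{h_{ii}^2\ell_{ii}^2}=\int_a^b(\xi_i-\widehat\xi_i)\frac{dx}x=\int_a^b(\xi_i-\widehat\xi_i)\,q\,\frac{dx}x\le\int_a^b\xi_i\,q\,\frac{dx}x.$$
Summation over $i$ proves (2.6).

Now let $\widehat\mu$ correspond to the function $n^{-1}\sum_i\widehat\xi_i$. This function has the same moments as $N/n$ up to order $2k$, so $\widehat\mu$ and $\mu_B$ have the same moments up to order $2k+1$. Therefore,
$$\Gamma_k(\mu_B)=\Gamma_k(\widehat\mu)\le S_{\widehat\mu}(0)=\Big(\prod_ih_{ii}^2\Big)^{1/n}.$$
Together with (2.3) and the equality $S_{\mu_B}(0)=(\det B)^{-1/n}$, this yields (2.5). □

The next result shows that, for a given eigenvalue distribution, Toeplitz matrices are asymptotically the worst case.

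**Theorem 2.2.** *For every probability distribution on $[a,b]$, there are SPD matrices of orders $n=1,2,\dots$ whose eigenvalue distributions converge to it and for which, for each fixed $k$, the two sides of (2.5) have the same limit.*

**Proof.** Choose an even measurable function $f:[-\pi,\pi]\to[a,b]$ with the given distribution of values, and let $B$ be the Toeplitz matrix of order $n$ with symbol $f$. By Szegő's theorems [14], the eigenvalue distributions converge as required, and the ratios (2.7) converge, as $i\to\infty$, to
$$\exp\Big(-\frac1{2\pi}\int_{-\pi}^{\pi}\ln(f(\theta)+t)\,d\theta\Big).$$
Their geometric means $S_{\mu_B}(t)$ have the same limit. Hence $\mu_i$ and $\mu_B$ converge weakly to one and the same measure $\mu$.

The left-hand side of (2.5) is the geometric mean of the numbers $S_{\mu_i}(0)/\Gamma_k(\mu_i)$. It therefore suffices to check that $\Gamma_k$ is weakly continuous at $\mu$. If the support of $\mu$ has more than $k$ points, then the form $\int x\varphi^2d\mu$ is positive definite for $\deg\varphi\le k$, and continuity is clear. Otherwise, some $\varphi$ of degree at most $k$ equals $1/x$ on this support, and continuity follows from the inequalities
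$$\int(2\varphi-x\varphi^2)\,d\mu'\le\Gamma_k(\mu')\le S_{\mu'}(0),$$
valid for all $\mu'$. □

## 3. Single-factor preconditioners for elliptic problems

We now specify the matrices considered in the rest of the paper. Let $n\ge2$ and $J\ge1$, and let each unknown $i$ be attached to a point $p_i\in[0,2^J)^d$. Distances are measured in the maximum norm. All cubes are half-open and parallel to the axes, and a *cube of level $j$* is a dyadic cube of side $2^j$. A vector is *supported* in a set if it vanishes at all unknowns whose points lie outside that set. A matrix $E$ has *range $R$* if $e_{il}=0$ whenever $|p_i-p_l|>R$. Our assumptions involve two constants $r,K\ge1$.

**(A1)** The SPD matrix $A$ has range $1$, $\|A\|_2\le1$, and $2^{Jd}\le Kn$.

**(A2)** For $j=0,\dots,J$, a matrix $V_j$ with orthonormal columns is given. Each column is supported in one cube of level $j$, with at most $r$ columns per cube. The projectors $\Pi_j=V_jV_j^T$ satisfy $\Pi_0=I$, $\Pi_J=0$, and
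$$\|x-\Pi_jx\|_2^2\le K4^j\,x^TAx\quad\text{for all }x.$$

**(A3)** If $x$ is supported in a cube of side $R\ge1$, then $\|x\|_2^2\le KR^2\,x^TAx$.

None of these conditions refers to the ordering. Condition (A2) is a weak approximation property of the kind used in aggregation multigrid [27]. It implies that a cube of level $0$ contains at most $r$ unknowns. Condition (A3) is needed only in the present section. **From now on, $C$, $c$, and the constants in $O(\cdot)$ are positive and depend only on $d$, $r$, and $K$.**

**Example 3.1.** Consider a symmetric second-order system with bounded measurable coefficients in a fixed bounded Lipschitz polyhedron. Assume that its energy is equivalent to $\|u\|_{H^1}^2$ on the functions satisfying the essential boundary conditions. By Korn's inequality, this includes linear elasticity with a uniformly positive-definite material tensor and a clamped part of the boundary.

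Take Lagrange elements of fixed degree on a quasi-uniform, shape-regular mesh with maximal element diameter $h$. Let the $p_i$ be the nodes, translated and divided by $h$, so that $2^J\asymp h^{-1}$ and $n\asymp h^{-d}$. After multiplication of the stiffness matrix by a scalar, (A1) holds, and a finite-element function $u$ with coefficient vector $x$ satisfies
$$x^TAx\asymp h^{2-d}\|u\|_{H^1}^2,\qquad\|x\|_2^2\asymp h^{-d}\|u\|_{L^2}^2.$$
For $0<j<J$, let $\Pi_j$ average each component of the solution over the nodes of each cube of level $j$. To verify (A2), extend $u$ boundedly to $H^1(\mathbb R^d)$. Apply the Poincaré inequality in each cube, enlarged to contain the adjacent elements, and sum over the cubes. For $j=J$, use $\|u\|_{L^2}\le\|u\|_{H^1}$. Condition (A3) follows from the bound $\|u\|_{L^2}\le\mathrm{const}\,|\operatorname{supp}u|^{1/d}\|u\|_{H^1}$, a consequence of Nash's inequality. Thus (A1)–(A3) hold with $r$ and $K$ independent of $h$, and $\lambda_{\min}(A)\asymp h^2$.

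We begin by counting the small eigenvalues of local submatrices.

**Lemma 3.1.** *Under (A1)–(A3), let $\Omega$ be the set of unknowns in a cube of side $R\ge1$. Then $A[\Omega]$ has at most $C(R^2x)^{d/2}$ eigenvalues not exceeding $x$.*

**Proof.** By (A3), we may assume that $KR^2x\ge1$. If $Kx\ge1$, the bound $|\Omega|\le r(3R)^d$ suffices. Otherwise, take the largest $j\le J$ with $K4^jx<1$. By (A2), every nonzero $y$ with $V_j^Ty=0$ satisfies $y^TAy>x\|y\|_2^2$. The number of eigenvalues in question is therefore at most the number of columns of $V_j$ whose supports meet $\Omega$. This number is zero if $j=J$. If $j<J$, then $2^{-j}\le2\sqrt{Kx}$, and the number is at most $r(R2^{-j}+2)^d\le r(4R\sqrt{Kx})^d$. □

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, let $B=A+tI$ with $0\le t\le1$, and let $\lambda=\lambda_{\min}(B)$. Then*
$$\Delta_k(B[\Omega])\le C(R/k)^d\,e^{-k\sqrt\lambda},\qquad k\ge1.\tag{3.1}$$

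**Proof.** The spectrum of $B[\Omega]$ lies in $[\lambda,2]$, and its counting function obeys the bound of Lemma 3.1. The case $\lambda=2$ is trivial. Put $l=\lfloor k/d\rfloor+1$ and
$$q_1(x)=\Big(\frac{\sin l\theta}{l\sin\theta}\Big)^{2d},\qquad x=2\sin^2\theta.$$
This is a polynomial in $x$ of degree $d(l-1)\le k$. It satisfies $q_1(0)=1$ and $0\le q_1(x)\le\min\{1,C(k^2x)^{-d}\}$ on $(0,2]$.

Let $q_2$ be the square of the Chebyshev polynomial of degree $\lceil k/2\rceil$ for the interval $[\lambda,2]$, normalized by $q_2(0)=1$. Then $0\le q_2\le4e^{-k\sqrt\lambda}$ on this interval. Applying (2.6) with $q=q_1q_2$ and substituting $y=k^2x$, we get
$$\Delta_k(B[\Omega])\le C(R/k)^de^{-k\sqrt\lambda}\int_0^\infty y^{d/2}\min\{1,y^{-d}\}\frac{dy}y.$$
The integral is finite. □

For $R\asymp k$, the total error of all rows in the cube is thus bounded by a constant, although the cube may contain of order $k^d$ rows. This is what allows us to pass from the Frobenius norm to the spectral norm.

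Call a matrix $G$ *$k$-admissible* for $B$ if, for every $i$, its $i$th row is the extremal vector of a subspace $\mathcal U_i$ such that
$$\mathcal K_i^{(k)}\subseteq\mathcal U_i\subseteq\operatorname{span}\{e_l:\ l\le i,\ |p_l-p_i|\le2k\}.$$
Examples are $H^{(k)}$, $H^{(2k)}$, and the exact FSAI preconditioner for $B$ whose pattern is the lower triangle of the structural pattern of $A^k$.

**Theorem 3.1.** *Let $A$ satisfy (A1)–(A3), let $B=A+tI$ with $0\le t\le1$, and let $\lambda=\lambda_{\min}(B)$. For every ordering, every $k\ge1$, and every matrix $G$ that is $k$-admissible for $B$,*
$$\ln\beta(GBG^T)\le Ck^{-d},\qquad\|I-GL_B\|_2\le Ce^{-k\sqrt\lambda/2}.\tag{3.2}$$
*In particular, $\lambda_{\max}(GBG^T)\le C$.*

**Proof.** We have $g_{ii}\ge h_{ii}$, and $GBG^T$ has unit diagonal. Hence $n\ln\beta(GBG^T)\le\Delta_k(B)$, and the first inequality follows from (3.1) with $R=2^J$ and (A1).

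Partition the space into cubes $Q$ of side $k$. For a matrix $E$ of range $2k$, let $E_Q$ consist of its rows with $p_i\in Q$. Each block row of $EBE^T$ contains at most $11^d$ nonzero blocks $E_QBE_{Q'}^T$. Hence
$$\|EL_B\|_2^2\le11^d\max_Q\|E_QL_B\|_2^2.\tag{3.3}$$

Fix $Q$, let $\Omega$ be the set of unknowns in the concentric cube of side $5k$, and put $U=L_{B[\Omega]}^{-1}$. For $p_i\in Q$, the space $\mathcal K_i^{(k)}$ is the same for $B$ and for $B[\Omega]$, and $\mathcal U_i$ is contained in the subspace that defines the row of $U$ indexed by $i$. Thus $h_{ii}\le g_{ii}\le u_{ii}$. By (2.1), (2.3), and (3.1), both $\|(G-H^{(k)})_QL_B\|_F^2$ and $\|(U_Q-G_Q)L_B\|_F^2$ are at most
$$\sum_{p_i\in Q}\ln(u_{ii}^2/h_{ii}^2)\le\Delta_k(B[\Omega])\le Ce^{-k\sqrt\lambda}.$$
The rows of $U_QL_B$ are orthonormal. Therefore, (3.3) yields
$$\|GL_B\|_2\le C,\qquad\|(G-H^{(k)})L_B\|_2\le Ce^{-k\sqrt\lambda/2}.\tag{3.4}$$

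If $k\sqrt\lambda<1$, the first of these bounds completes the proof. If $k\sqrt\lambda\ge1$, apply the second one also to the pairs $(H^{(2k)},H^{(k)})$, $(H^{(4k)},H^{(2k)})$, and so on. This sequence reaches $L_B^{-1}$, whence
$$\|I-GL_B\|_2\le C\sum_{j\ge0}e^{-2^jk\sqrt\lambda/2}\le Ce^{-k\sqrt\lambda/2}.\qquad\square$$

**Corollary 3.1.** *Under (A1)–(A3), there is a constant $c_1=c_1(d,r,K)$ with the following property. If $k\ge c_1$ and $G$ is $k$-admissible for $A+(c_1/k)^2I$, then, in every ordering,*
$$\operatorname{cond}(GAG^T)\le C\Big(1+\frac1{k^2\lambda_{\min}(A)}\Big).\tag{3.5}$$
*The reverse inequality, with $c$ in place of $C$, holds for all $k\ge1$ and every nonsingular matrix $G$ of range $2k$, triangular or not.*

**Proof.** Choose $c_1\ge1$ so that the second bound in (3.2) is at most $1/2$ whenever $k\sqrt\lambda\ge c_1$. For $t=(c_1/k)^2$ we then have
$$\tfrac14(A+tI)^{-1}\preceq G^TG\preceq\tfrac94(A+tI)^{-1}.$$
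Hence $\operatorname{cond}(GAG^T)\le9(1+t/\lambda_{\min}(A))$.

Conversely, let $G$ have range $2k$ and be scaled so that $\lambda_{\max}(GAG^T)=1$. For $Q$ as above, any vector $G_Q^Ty$ is supported in the concentric cube of side $5k$. By (A3), $\|G_Q\|_2^2\le25Kk^2$. Each point lies in $5^d$ of these larger cubes, so $\|G\|_2^2\le Ck^2$. Consequently, $\lambda_{\min}(GAG^T)\le Ck^2\lambda_{\min}(A)$. Since a condition number is also at least $1$, the reverse inequality follows. □

**Remark 3.1.** Let $G$ be the exact FSAI preconditioner for $B$ with the pattern of $A^k$, let $H=H^{(k)}$, and suppose that $k\sqrt\lambda\ge c_1$. Then $\|(GL_B)^{-1}\|_2\le2$, and (3.4) gives
$$\|I-HG^{-1}\|_2\le Ce^{-k\sqrt\lambda/2}.$$
Under these hypotheses, this is a dimension-free estimate of the norm discussed in [28, Sec. 3].

## 4. Approximate inverses in product form

By Corollary 3.1, a single factor gives a bounded condition number in Example 3.1 only if its range is comparable to the diameter of the domain. We now construct a product of $O(\log n)$ triangular factors. All but the first are exact inverse Cholesky factors of auxiliary matrices whose local systems can be solved in closed form. Only (A1) and (A2) are assumed.

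We start with two elementary facts. The first is a form of the updating formulas of [11, 12].

**Lemma 4.1.** *Let $Z$ have $\nu$ columns and rows $z_1^T,z_2^T,\dots$, let $\sigma=\pm1$, and let $X=I+\sigma ZZ^T$ be positive definite. Starting from $P_0=I_\nu$, define*
$$u_i=P_{i-1}z_i,\qquad\omega_i=1+\sigma z_i^Tu_i,\qquad P_i=P_{i-1}-\sigma\omega_i^{-1}u_iu_i^T.\tag{4.1}$$
*Then $\omega_i>0$, and, for every vector $y$,*
$$(L_X^{-1}y)_i=\omega_i^{-1/2}\Big(y_i-\sigma u_i^T\sum_{l<i}z_ly_l\Big).\tag{4.2}$$

**Proof.** Let $Y$ consist of the first $i-1$ rows of $Z$, and assume inductively that $P_{i-1}=(I+\sigma Y^TY)^{-1}$. The local system (2.2) for $X$ reads
$$(I+\sigma YY^T)g=-\sigma Yz_i,$$
and its solution is $g=-\sigma Yu_i$. The $i$th pivot of $X$ equals
$$1+\sigma z_i^Tz_i+\sigma z_i^TY^Tg=1+\sigma z_i^Tz_i-\sigma z_i^T(P_{i-1}^{-1}-I)u_i=\omega_i.$$
This proves (4.2) and the positivity of $\omega_i$. The Sherman–Morrison formula completes the induction. □

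The second fact is a perturbation bound of a standard type (cf. [26]). It is essential that, in the Frobenius norm, its constant does not depend on the order of the matrices.

**Lemma 4.2.** *If $\alpha>0$ and $X,Y\succeq\alpha^{-1}I$, then $\|L_X^{-1}-L_Y^{-1}\|_F\le\alpha^{3/2}\|X-Y\|_F$.*

**Proof.** Let $T=T(t)$ be the inverse Cholesky factor of $X+t(Y-X)$, $0\le t\le1$. Then $\|T\|_2^2\le\alpha$. Differentiating the identity $T(X+t(Y-X))T^T=I$, we find that the lower triangular matrix $D=T'T^{-1}$ satisfies $D+D^T=T(X-Y)T^T$. Hence
$$\|D\|_F\le\|D+D^T\|_F\le\alpha\|X-Y\|_F,$$
and $\|T'\|_F\le\alpha^{3/2}\|X-Y\|_F$. It remains to integrate over $t$. □

Next we join the well-conditioned matrix $A+I$ to $A$ by a chain of modifications that does not depend on the ordering. By (A2),
$$A+4^{-j}\Pi_j\succeq(K4^j)^{-1}I,\qquad j=0,\dots,J.\tag{4.3}$$
The left-hand side equals $A+I$ for $j=0$ and $A$ for $j=J$.

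Fix a positive integer $\rho$. For each $j=1,\dots,J$, divide the space into the *boxes* $\rho2^j(a+[0,1)^d)$, $a\in\mathbb Z^d$. Give each box the color $a\bmod3$, so that there are $3^d$ colors. For a box $Q$, let $Q^*$ be the concentric cube with three times its side. The cubes $Q^*$ of any one color partition the space.

The passage from level $j-1$ to level $j$ in (4.3) consists of $2\cdot3^d$ *stages of level $j$*. In the first $3^d$ of them, we add the matrices $ww^T$, where $w$ runs over the columns of $2^{-j}V_j$. In the remaining ones, we subtract the matrices $ww^T$, where $w$ runs over the columns of $2^{-(j-1)}V_{j-1}$. Each stage treats the columns supported in the boxes of one color. Numbering all stages consecutively, we obtain
$$B_0=A+I,\qquad B_s=B_{s-1}+\sigma_sW_sW_s^T\quad(1\le s\le m),\qquad B_m=A,\tag{4.4}$$
where $m=2\cdot3^dJ=O(\log n)$ and $\sigma_s=\pm1$. Every box carries at most $\nu=r(2\rho)^d$ columns of $W_s$. We abbreviate $L_{B_s}$ to $L_s$.

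If stage $s$ has level $j$, then $\|W_s\|_2\le2^{1-j}$. Moreover, each of the matrices $B=B_{s-1}$ and $B=B_s$ satisfies
$$B=A+M,\qquad0\preceq M\preceq5\cdot4^{-j}I,\qquad B\succeq(K4^j)^{-1}I,\tag{4.5}$$
where $M$ couples only unknowns lying in the same cube of level $j$. The last inequality follows from (4.3), because all additions precede the subtractions.

**Lemma 4.3.** *Let stage $s$ have level $j$, let the ordering be arbitrary, and put $Z=L_{s-1}^{-1}W_s$ and $X=I+\sigma_sZZ^T$. Then*
$$L_s=L_{s-1}L_X,\qquad\|Z\|_2\le2\sqrt K,\qquad(5K)^{-1}I\preceq X\preceq5KI.\tag{4.6}$$
*Furthermore, if a column $w$ of $W_s$ is supported in the box $Q$, then*
$$|(L_{s-1}^{-1}w)_i|\le8K2^je^{-c_0\rho}\quad\text{for }p_i\notin Q^*,\tag{4.7}$$
*where $c_0=(2K(3^dr+20))^{-1/2}$.*

**Proof.** The first relation in (4.6) follows from $B_s=L_{s-1}XL_{s-1}^T$ and the uniqueness of the Cholesky factor. By (4.5), $W_sW_s^T\preceq4KB$ for both $B=B_{s-1}$ and $B=B_s$. This gives the bound on $Z$, together with $B_s\preceq5KB_{s-1}$ and $B_{s-1}\preceq5KB_s$. Thus (4.6) holds.

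To prove (4.7), write $B=B_{s-1}$, and let $w'$ consist of the first $i$ entries of $w$. Then
$$(L_B^{-1}w)_i=\ell_{ii}\,(B_{[i]}^{-1}w')_i,\qquad\ell_{ii}\le\|B\|_2^{1/2}\le2.$$
We apply the exponential conjugation of Combes and Thomas [9] to $B_{[i]}$, which inherits the properties (4.5). Put
$$\psi_l=c_02^{-j}\operatorname{dist}(p_l,Q),\qquad\Psi=\operatorname{diag}(\psi_1,\dots,\psi_i),\qquad\widehat B=e^{\Psi}B_{[i]}e^{-\Psi}.$$
The symmetric part of $\widehat B$ differs from $B_{[i]}$ by the matrix with entries
$$(a_{ll'}+m_{ll'})\big(\cosh(\psi_l-\psi_{l'})-1\big).$$
We estimate its two parts using $2c_0\le1$ and the inequality $\cosh y-1\le y^2$ for $|y|\le1$.

A row of $A$ has at most $3^dr$ nonzero entries, each of modulus at most $1$, and $|\psi_l-\psi_{l'}|\le c_02^{-j}$ at these entries. The part due to $A$ therefore has norm at most $3^dr\,c_0^24^{-j}$.

On a diagonal block of $M$, we may subtract a constant from $\Psi$ and assume that $\|\Psi\|_2\le c_0$. The map $Y\mapsto\Psi Y-Y\Psi$ multiplies the entries of $Y$ by $\psi_l-\psi_{l'}$, and it multiplies the spectral norm by at most $2c_0$. Expanding $\cosh$ in a power series, we see that the part due to $M$ has norm at most
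$$(\cosh2c_0-1)\|M\|_2\le20c_0^24^{-j}.$$

The sum of the two bounds is $(2K4^j)^{-1}$. By (4.5), the symmetric part of $\widehat B$ is at least $(2K4^j)^{-1}I$, so $\|\widehat B^{-1}\|_2\le2K4^j$. Finally, $e^\Psi w'=w'$ and $\psi_i\ge c_0\rho$. Hence
$$|(B_{[i]}^{-1}w')_i|=e^{-\psi_i}|(\widehat B^{-1}w')_i|\le e^{-c_0\rho}\cdot2K4^j\cdot2^{1-j},$$
which proves (4.7). □

We can now define the preconditioner. Let $H_0=T_0$ be the matrix $H^{(\rho)}$ of Sec. 2 for $B_0=A+I$. For $s=1,\dots,m$, form the matrix $H_{s-1}W_s$. In each column that belongs to a box $Q$, replace the entries outside $Q^*$ by zeros. Denote the result by $\widetilde Z_s$, and set
$$\widetilde X_s=I+\sigma_s\widetilde Z_s\widetilde Z_s^T,\qquad T_s=L_{\widetilde X_s}^{-1},\qquad H_s=T_sH_{s-1}.\tag{4.8}$$

The matrix $\widetilde X_s$ does not couple different cubes $Q^*$ of stage $s$. Hence neither does $T_s$, however the unknowns of these cubes are interleaved. Within each $Q^*$, the matrix $T_s$ is given by Lemma 4.1, with at most $\nu$ columns and the inherited ordering.

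Each factor is computed from the preceding inexact ones. The following lemma controls the propagation of the errors.

**Lemma 4.4.** *Put $\tau=8K^2n^2e^{-c_0\rho}$ and $C_1=10^3K^3$. If $2\tau(2C_1)^m\le1$, then, for every ordering, all the matrices $\widetilde X_s$ are positive definite, and*
$$\|I-H_mL_A\|_F\le2\tau(2C_1)^m.$$

**Proof.** Put $F_s=H_sL_s-I$ and $\delta_s=\|F_s\|_F$. We show by induction that
$$\delta_s+\tau\le2\tau(2C_1)^s.\tag{4.9}$$
The spectrum of $B_0$ lies in $[1,2]$. Relations (2.3) and (2.6), with $q(x)=(1-x/2)^{2\rho}$, give $\delta_0\le\sqrt n\,2^{-\rho}\le\tau$. This is (4.9) for $s=0$.

Suppose that (4.9) holds for $s-1$, and put $\eta=\delta_{s-1}+\tau$. Then $\eta\le(2C_1)^{-1}$. Let $Z$ and $X$ be as in Lemma 4.3, so that
$$H_{s-1}W_s=Z+F_{s-1}Z.$$
The matrix $Z$ has at most $n^2$ entries, and $2^j\le Kn$. By (4.7), the entries of $Z$ in the discarded positions form a matrix of Frobenius norm at most $\tau$. Discarding entries of $F_{s-1}Z$ does not increase its Frobenius norm. Therefore,
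$$\|\widetilde Z_s-Z\|_F\le\tau+2\sqrt K\,\delta_{s-1}\le2\sqrt K\,\eta.$$
In particular, $\|\widetilde Z_s\|_2\le3\sqrt K$, and
$$\|\widetilde X_s-X\|_F\le\big(\|\widetilde Z_s\|_2+\|Z\|_2\big)\|\widetilde Z_s-Z\|_F\le10K\eta\le(10K)^{-1}.$$
By (4.6), $\widetilde X_s\succeq(10K)^{-1}I$. Hence $T_s$ exists, and $\|T_s\|_2\le\sqrt{10K}$.

Since $H_sL_s=T_s(I+F_{s-1})L_X$, we have
$$F_s=(T_s-L_X^{-1})L_X+T_sF_{s-1}L_X.$$
Lemma 4.2 with $\alpha=10K$ now yields
$$\delta_s\le\sqrt{5K}\,\big((10K)^{5/2}+(10K)^{1/2}\big)\eta\le C_1\eta.$$
Thus $\delta_s+\tau\le2C_1\eta$, which proves (4.9). □

We are ready to prove the main result. Operations are counted in exact real arithmetic, square roots included.

**Theorem 4.1.** *Let $A$ satisfy (A1) and (A2), and let $0<\varepsilon\le1/2$. There is an integer $\rho=O(\log(n/\varepsilon))$ such that, for every ordering of the unknowns, the lower triangular matrix $H=T_m\cdots T_1T_0$ defined by (4.8) satisfies*
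$$\|I-HL_A\|_F\le\varepsilon.\tag{4.10}$$
*Moreover, the following statements hold.*

(a) *The factors can be computed in $O(n\log^2n\,\log^{2d}(n/\varepsilon))$ operations. Once the work arrays are initialized, the unknowns are processed one at a time, each in $O(\log^2n\,\log^{2d}(n/\varepsilon))$ operations. Step $i$ determines the $i$th rows of all the factors and does not use the order of the remaining unknowns.*

(b) *The factors are described by $O(n\log n\,\log^d(n/\varepsilon))$ numbers. A vector can be multiplied by $H$ or $H^T$ in that many operations and in parallel depth $O(\log^2n)$.*

(c) *Within the total cost stated in* (a), *$H$ can be written as a product of $O(\log^2n\,\log^d(n/\varepsilon))$ sparse lower triangular matrices having $O(n\log n\,\log^d(n/\varepsilon))$ nonzero off-diagonal entries altogether.*

**Proof.** Since $m=O(\log n)$, we have $(2C_1)^m\le n^C$. Hence Lemma 4.4 gives (4.10) for $\rho=\lceil C\log(n/\varepsilon)\rceil$ with a sufficiently large $C$.

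(a) For a column $w$ of $W_{s'}$, put $w^{(s)}=H_sw$, $0\le s<s'$. The factor $T_0$ has range $\rho$, and a factor of level $j'$ has range $3\rho2^{j'}$. If stage $s'$ has level $j$, then the ranges of all preceding factors add up to at most
$$\rho+2\cdot3^d\sum_{j'=1}^j3\rho2^{j'}\le13\cdot3^d\rho2^j.$$
Say that $w$ is *near* $i$ if $p_i$ lies within the distance $13\cdot3^d\rho2^j$ of the box carrying $w$. If $w$ is not near $i$, then $w_i^{(s)}=0$ for all $s<s'$. Each stage has $O(\nu)$ columns near a given $i$, so there are $O(m\nu)$ such columns in all.

For every stage $s$ and each of its cubes $Q^*$, we store the current matrix $P$ of the recursion (4.1). For every column $w$ of a later stage that is near some unknown in $Q^*$, we also store the running sum
$$\sum_l z_l\,w_l^{(s-1)}.\tag{4.11}$$
Here $l$ runs over the unknowns in $Q^*$ processed so far, and $z_l$ is the part of the $l$th row of $\widetilde Z_s$ that belongs to $Q$. Initially $P=I$, and all the sums are zero. Each cube $Q^*$ needs $O(m\nu^2)$ numbers, which can be addressed by the coordinates of the boxes. By (A1), there are $O(n)$ relevant cubes per stage, so initialization costs $O(nm^2\nu^2)$ operations.

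When the $i$th unknown is presented, we proceed as follows.

1. Compute row $i$ of $T_0$ by $\rho$ CG steps. Only the $O(\nu)$ earlier unknowns within distance $\rho$ of $p_i$ are involved, so the cost is $O(\rho\nu)$.
2. Compute $w_i^{(0)}$ for all columns near $i$, at a cost of $O(\nu)$ per column.
3. For $s=1,\dots,m$ in turn, take the cube $Q^*$ of stage $s$ that contains $p_i$. The entries of $z_i$ are the numbers $w_i^{(s-1)}$ for the columns of $W_s$ carried by $Q$, and these are already known. Perform the update (4.1) in $O(\nu^2)$ operations. Then, for every later column near $i$, compute $w_i^{(s)}$ from (4.2) and update (4.11), in $O(\nu)$ operations per column.

Columns that are not near $i$ would contribute zero to (4.11), so omitting them changes nothing. The procedure therefore produces exactly the factors (4.8). One unknown costs $O(m^2\nu^2)$ operations, and no information on the order of later unknowns is used. Since $m=O(\log n)$ and $\nu=O(\log^d(n/\varepsilon))$, this proves (a).

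(b) The matrix $T_0$ has $O(\nu)$ nonzero entries per row and column. Every other factor is described by $z_i$, $u_i$, and $\omega_i$, that is, by $O(\nu)$ numbers per row. By (4.2), multiplication by $T_s$ reduces to prefix sums within the cubes $Q^*$, and multiplication by $T_s^T$ reduces to suffix sums. These take $O(n\nu)$ operations and depth $O(\log n)$ [5]. There are $m+1$ factors.

(c) Within each $Q^*$, introduce the columns of $\widetilde Z_s$ one at a time. The intermediate matrices lie between $I$ and $\widetilde X_s$ in the semidefinite order, so they are positive definite. As in the first relation of (4.6), this splits the corresponding block of $T_s$ into at most $\nu$ inverse Cholesky factors of matrices $I+\sigma_szz^T$. The vectors $z$ are found by applying each factor to the remaining columns, which costs $O(n\nu^2)$ operations per stage.

By (4.2), such a factor acts as the identity outside the support of $z$. On this support, number the unknowns consecutively and put $\pi_i=\sum_{l\le i}z_ly_l$. Since $y_i=(\pi_i-\pi_{i-1})/z_i$, the right-hand side of (4.2) is a linear combination of $\pi_i$ and $\pi_{i-1}$. The factor is thus the product of a lower bidiagonal matrix, the prefix-sum matrix, and a diagonal matrix.

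The scheme of [5] writes the prefix-sum matrix of order $n'\le n$ as a product of $O(\log n)$ unit lower triangular matrices. Each has at most one off-diagonal entry per row, and together they have at most $2n'$ such entries. Treating all cubes of a stage simultaneously and including $T_0$, we obtain $O(m\nu\log n)$ factors with $O(m\nu n)$ off-diagonal entries. □

Because $H$ is triangular in the given ordering, one run of the algorithm serves all $n$ nested problems.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, for all $i=1,\dots,n$,*
$$(1-\varepsilon)^2A_{[i]}^{-1}\preceq H_{[i]}^TH_{[i]}\preceq(1+\varepsilon)^2A_{[i]}^{-1},\qquad\Big|\ln\det A_{[i]}+2\sum_{l\le i}\ln h_{ll}\Big|\le4\sqrt n\,\varepsilon.$$
*Furthermore, at any moment of the elimination, let $\Sigma$ be a principal submatrix of order $1$ or $2$ of the current Schur complement of $A$. Then a matrix $\widetilde\Sigma$ such that*
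$$(1+\varepsilon)^{-2}\Sigma\preceq\widetilde\Sigma\preceq(1-\varepsilon)^{-2}\Sigma\tag{4.12}$$
*can be computed in $O(\log^2n\,\log^{2d}(n/\varepsilon))$ operations.*

**Proof.** Put $F=HL_A-I$. If $\Omega$ is an interval of consecutive indices, then triangularity gives
$$H[\Omega]\,L_A[\Omega]=I+F[\Omega],\qquad\|F[\Omega]\|_2\le\varepsilon.$$
The choice $\Omega=\{1,\dots,i\}$ proves the first assertion. The second follows from $h_{ll}\ell_{ll}=1+f_{ll}$ and $\sum_l|f_{ll}|\le\sqrt n\,\varepsilon$.

To obtain $\widetilde\Sigma$, tentatively process the one or two unknowns in question, and let $\Omega$ be their positions. Any initial segment extends to a full ordering, so (4.10) applies. We have $\Sigma=L_A[\Omega]L_A[\Omega]^T$ and $H[\Omega]=T_m[\Omega]\cdots T_0[\Omega]$. Hence the matrix $\widetilde\Sigma=(H[\Omega]^TH[\Omega])^{-1}$ satisfies (4.12). Afterwards, restore the overwritten entries of the work arrays. □

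For example, for any load vector $f$, the partial sums of the numbers $(Hf)_l^2$ give the compliances $f_{[i]}^TA_{[i]}^{-1}f_{[i]}$ of all the nested problems to relative accuracy $3\varepsilon$. Here $f_{[i]}$ consists of the first $i$ entries of $f$.

In the next application, the ordering is not known in advance.

**Corollary 4.2.** *Let $A$ satisfy (A1) and (A2), let $0<\theta<1$, and let $0<\varepsilon\le\theta/8$. In*
$$O\big(\theta^{-1}n\log^3n\,\log^{2d}(n/\varepsilon)\big)$$
*operations one can find an ordering in which every pivot is at least $1-\theta$ times the largest diagonal entry of the current Schur complement, together with a matrix $H$ satisfying (4.10) for this ordering.*

**Proof.** Keep the remaining unknowns in a heap. The key of an unknown is the most recent estimate (4.12) of its diagonal entry, initially the diagonal entry of $A$. Diagonal entries do not increase during elimination, so each key is at least $(1+\varepsilon)^{-2}$ times the current entry.

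Take the unknown with the largest key and compute a new estimate. If it is at least $1-\theta/2$ times the key, eliminate this unknown. Otherwise, replace the key and repeat. The ratio of an accepted pivot to the largest current diagonal entry is at least
$$(1-\theta/2)\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2\ge1-\theta.$$
All keys lie between $(1+\varepsilon)^{-2}(K4^J)^{-1}$ and $1$. Hence each unknown is rejected $O(\theta^{-1}\log n)$ times, and the operation count follows from Corollary 4.1. □

**Remark 4.1.** By (4.10), $\|AH^T-L_A\|_F\le\varepsilon$, so the direct Cholesky factor can be applied at the same cost as $H$. Also, after reversal of the ordering, $L_A^{-T}$ becomes the Cholesky factor of the dense Green matrix $A^{-1}$. Thus, for any ordering prescribed in advance, $H^T$ and $HA$ approximate the Cholesky factor of $A^{-1}$ and its inverse, respectively.

## 5. Conclusions and final remarks

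For uniformly elliptic second-order systems on quasi-uniform meshes, the inverse Cholesky factor can be approximated to high accuracy at nearly linear cost in every elimination order. The fill-in caused by an unfavorable ordering affects only the entrywise representation of the factor. The cost bounds for the product representation do not depend on the ordering, even if it is chosen during the computation.

For the single-factor construction of [28], Theorems 2.1 and 2.2 identify the worst asymptotic behavior of Kaporin's functional for a given eigenvalue distribution. Theorem 3.1 shows that, for elliptic problems, this functional equals $1+O(k^{-d})$ after $k$ local steps and that the largest eigenvalue of the preconditioned matrix stays bounded. No H-matrix property is needed. The optimal condition number (3.5) has been proved only for the shifted construction, and we do not know whether the shift can be omitted.

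The constants in Secs. 3 and 4 depend on $r$ and $K$. They therefore deteriorate with the element degree and for thin domains, high material contrast, or nearly incompressible materials. Rounding errors have not been analyzed, no attempt has been made to optimize the constants, and the practical efficiency of the product construction has not been tested.
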